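\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumption}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\lVert #1\rVert_{\E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\title{The Tightest Polynomial-Time Relaxation for\\ Verifying Gaussian Neural Networks}
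\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
DeepSDP bounds the output of a ReLU neural network (NN) over an input set by a semidefinite program (SDP). It is not tight in general, and many strengthenings have been proposed. We determine how much any of them can gain on wide NNs with Gaussian weights. For every fixed depth, arbitrary bias distributions of finite variance, and a ball or a box of any fixed radius $\rho$ per coordinate, DeepSDP with a constant number of branches is as tight, up to any prescribed error, as every polynomial-time verifier. This follows from a reduction, under the conjectured hardness of detecting a hidden non-Gaussian direction from linearly many samples. Without branching, DeepSDP can lose an arbitrarily large factor. We also find the range in which DeepSDP is nearly tight. For bias-free NNs with $L$ layers of equal width, where $L$ is large and $\rho\le2^{-L}$, we prove unconditionally that its ratio to the true optimum is at most $1+O((16^L\rho)^{1/3})$ and at least $\Omega((16^L\rho)^{1/3})$. Under the same conjecture, the lower bound holds for every polynomial-time verifier.
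\end{abstract}

\section{Introduction}\label{sec:intro}

Safety verification of a neural network (NN) asks for a guaranteed bound on its output when the input varies over a given set. We consider the $L$-layer NN
\begin{equation}\label{eq:nn}
x^{k+1}=\phi(W^kx^k+b^k)\quad(k=0,\dots,L-1),\qquad f(x^0)=\tfrac1n\,c\T x^L ,
\end{equation}
where $x^k\in\R^{n_k}$, the widths $n_k$ are proportional to $n$, and $\phi(z)=\max\{0,z\}$ acts on each entry. The input set is a ball or a box,
\begin{equation}\label{eq:input}
\XC=\{x\mid\|x-\hat x\|_2\le\rho\sqrt{n_0}\}\qquad\text{or}\qquad\XC=\{x\mid\|x-\hat x\|_\infty\le\rho\}.
\end{equation}
The number $\opt:=\max_{\XC}f$ determines the smallest half-space with normal $c$ that contains all outputs. Computing it is NP-hard \cite{Katz}, so one looks for upper bounds that can be computed in polynomial time.

The equation $x=\phi(z)$ is equivalent to $x\ge0$, $x\ge z$ and $x(x-z)=0$. Relaxing these constraints gives the semidefinite programs (SDPs) of Raghunathan et al.~\cite{RSL} and Fazlyab et al.~\cite{FMP}; the latter is called DeepSDP. Zhang~\cite{Zhang} gave conditions under which a relaxation of this type is tight for one hidden layer. Azuma, Kim and Yamashita~\cite{AKY} studied the tightness of DeepSDP for single-layer NNs with ellipsoidal and rectangular inputs, and asked how far additional quadratic constraints could extend it. Proposed strengthenings include local constraints and cuts between neurons \cite{FMP}, doubly nonnegative relaxations \cite{Brown,DNN}, branching \cite{Anderson}, and sums of squares \cite{AKY2}.

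Exact tightness fails even for one neuron. Let $f(x)=\phi(x-1)$ and $\XC=[-1,1]$, so that $\opt=0$. Take a random variable $X^0=\pm1$ with mean $1/2$, and put $X^1=X^0/2$. The moments of $(X^0,X^1)$ are feasible for the relaxation and have value $1/4$. Hence \cite[Theorem~5.6]{AKY}, which asserts tightness for all ellipsoidal inputs, needs further hypotheses. However, neither such examples nor worst-case hardness tell us what happens for a typical NN. Is DeepSDP nearly tight there, even with many layers? When it is not, can another efficient method do better? We answer both questions for NNs with independent Gaussian weights, as $n\to\infty$ with $L$ and $\rho$ fixed. At this scale every neuron of the first layer changes its activation state on $\XC$.

Our contributions are as follows.
\begin{enumerate}
\item We add to DeepSDP a branching step, on averages of activations over classes of neurons, in which the number of branches does not depend on $n$. We prove that no polynomial-time verifier improves on the resulting bound by more than $\varepsilon$, except with probability $\varepsilon$ (Theorem~\ref{thm:optimal}). The depth, the width ratios, the bias distributions and the radius are arbitrary, and both shapes in \eqref{eq:input} are covered. The result is conditional on an average-case hardness conjecture, Assumption~\ref{asm:hard}. The reduction behind it (Theorem~\ref{thm:reduction}) is unconditional.
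\item The branching cannot be omitted. On some Gaussian NNs, DeepSDP alone is worse than a polynomial-time verifier by an arbitrarily large factor (Proposition~\ref{prop:needed}).
\item For bias-free NNs of equal widths, we show unconditionally that the value of DeepSDP is
\[
\rho+\min\{(2^L\rho)^{4/3},\,2^L\rho\}
\]
up to absolute constants (Theorem~\ref{thm:tight}). DeepSDP is nearly tight for $\rho\ll16^{-L}$. For $16^{-L}\ll\rho\le2^{-L}$ it is loose by a factor of order $(16^L\rho)^{1/3}$, and under Assumption~\ref{asm:hard} no polynomial-time verifier avoids this factor (Corollary~\ref{cor:threshold}).
\end{enumerate}

The closest earlier work on (i) is by Bandeira, Kunisky and Wein~\cite{BKW}. They showed, under a related conjecture, that the largest eigenvalue is the best efficiently certifiable bound for a Gaussian quadratic form on the hypercube. We use their idea of rotating a subspace of linear dimension toward a hidden vector. In our problem the center, the biases and the objective destroy rotational symmetry, and the optimal bound is not an eigenvalue. The new step is to split an arbitrary solution of the branched SDP into a part that is constant on classes of neurons and a part that can be rotated within the classes. It combines Gaussian conditioning \cite{Bolthausen} with an energy increment argument as in \cite{FK}. The branching removes global correlations, as conditioning does in \cite{BRS}.

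For random constraint satisfaction problems, optimality of a basic SDP was proposed as a hypothesis in \cite{BKS}. For NNs, the barrier of Salman et al.~\cite{Salman} concerns a particular class of convex relaxations, and the hardness result of \cite{Soltanalian} concerns exact verification of perturbed worst-case instances. Undetectable backdoors \cite{GKVZ,BRV} also obstruct certification, but do not identify the best certifiable bound. Regarding (iii), random NNs are known to be locally close to linear \cite{BBC}, and the exponent $4/3$ occurs in the perturbation analysis of \cite{ALS}. We determine how much of this linearity can be certified.

Section~\ref{sec:prelim} gives the model, the relaxation and the hardness assumption. Section~\ref{sec:branch} introduces the branching and proves (ii). Sections~\ref{sec:optimal} and~\ref{sec:tight} prove (i) and (iii), respectively, and Section~\ref{sec:conclusion} concludes.

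\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

For vectors of any length we write $\ip uv=u\T v/n$ and $|u|=\ip uu^{1/2}$, and $\dist$ refers to this norm. The usual Euclidean norm is $\|u\|_2$, and $\|M\|$ is the spectral norm. For a random vector $X$, let $\rms X=(\E|X|^2)^{1/2}$. Expectations involving SDP solutions are taken with the NN held fixed. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$ with all other parameters fixed. We assume the following model throughout.

\begin{assum}[Gaussian NN]\label{asm:model}
We have $n_k=\lceil\alpha_kn\rceil$ with fixed $\alpha_k>0$. The entries of $W^k$ are $N(0,2/n_k)$. Each of the vectors $\hat x,b^0,\dots,b^{L-1},c$ has identically distributed entries, from its own fixed law with finite second moment. All entries are independent.
\end{assum}

We stack the layers as $x=(x^0;\dots;x^L)\in\R^N$. Indices in layer $0$ are \emph{input} indices and the others are \emph{hidden}. Let $W\in\R^{N\times N}$ have $W^k$ in block $(k+1,k)$ and zeros elsewhere. Put
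\[
A=I-W,\qquad b=(\hat x;b^0;\dots;b^{L-1}),
\]
and extend $c$ by zeros to $\R^N$. We write $\NC=(W,b,c)$. With $q=Ax-b$, the vector $x$ is a trajectory of \eqref{eq:nn} starting in $\XC$ if and only if $q^0\in\XC-\hat x$ and $\min\{x_i,q_i\}=0$ for all hidden $i$.

Fix $B_0$ such that the event $\EC=\{\|W\|,|b|,|c|\le B_0\}$ holds w.h.p. Until the end of Section~\ref{sec:optimal}, the letter $C$ denotes constants that depend only on the model and on $\rho$.

\subsection{DeepSDP in terms of random vectors}

A positive semidefinite matrix with upper left entry $1$ is the moment matrix of $(1;X)$ for some random vector $X$. The SDP relaxation can therefore be written as
\begin{equation}\label{eq:sdp}
\begin{array}{rll}
\sdp:=\max&\E\ip cX\\[2pt]
\text{s.t.}&Q=AX-b,\\[2pt]
&\E X_i\ge0,\quad\E Q_i\ge0,\quad\E X_iQ_i=0&(i\text{ hidden}),\\[2pt]
&\E\|Q^0\|_2^2\le\rho^2n_0&(\text{for the ball}),\\[2pt]
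&\E Q_i^2\le\rho^2\text{ for all input }i&(\text{for the box}).
\end{array}
\end{equation}
Its dual is DeepSDP with the global quadratic constraints \cite{FMP,AKY}. The feasible moment matrices form a nonempty compact set, by the proof of (i) below, so the two values agree \cite{KK}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item There is a constant $B$ such that, on $\EC$, every feasible $X$ has $\rms X,\rms Q\le B$.
\item Suppose $X$ satisfies the constraints of \eqref{eq:sdp} with $\E X_iQ_i\le0$ in place of equality. Adding independent centered noise of variance $-\E X_iQ_i$ to each hidden $X_i$ makes it feasible and preserves its mean.
\item Suppose $\|W\|,|c|\le3B_0$. For $x\in\R^N$, let $q=Ax-b$ and $e=(\min\{x_i,q_i\})_{i\ \mathrm{hidden}}$. Then
$\opt\ge\ip cx-C|e|-C\dist(q^0,\XC-\hat x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=WX+b$. For $k\ge1$ the equality constraints give $\rms{X^k}^2=\E\ip{X^k}{Z^k}$, so $\rms{X^k}\le\rms{Z^k}$, and (i) follows by induction. For (ii), $Z_i$ does not involve the noise added at $i$, so $\E X_iQ_i$ increases by exactly the variance of that noise. For (iii), note that $e_i=x_i-\phi((Wx+b)_i)$. Compare $x$ with the trajectory starting at the point of $\XC$ nearest to $x^0$, and use that $\phi$ is $1$-Lipschitz.
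\end{proof}

Given a pre-activation $Z_i$, both the constant $X_i=\phi(\E Z_i)$ and
\begin{equation}\label{eq:scarf}
X_i=\tfrac12\bigl(Z_i+(\E Z_i^2)^{1/2}\bigr)
\end{equation}
satisfy the three constraints at $i$. The mean of \eqref{eq:scarf} is Scarf's bound \cite{Scarf}. It exceeds $\phi(\E Z_i)$ by
\begin{equation}\label{eq:gain}
\tfrac12\Bigl(\sqrt{(\E Z_i)^2+\Var Z_i}-|\E Z_i|\Bigr).
\end{equation}

\subsection{Verifiers and the hardness assumption}

A \emph{verifier} is a possibly randomized polynomial-time algorithm $\mathsf V$ that always returns a number $\mathsf V(\NC)\ge\opt(\NC)$, for every NN of the given dimensions. Algorithms operate on real numbers, and matrix factorizations and SDPs of polynomial size are regarded as solved exactly.

A \emph{noisy bit} is the law of
\[
\sqrt{1-\tau^2}\,\frac{J-\theta}{\sqrt{\theta(1-\theta)}}+\tau\gamma,\qquad\theta,\tau\in(0,1),
\]
where $J$ is Bernoulli$(\theta)$ and $\gamma$ is an independent standard Gaussian. It has mean $0$ and variance $1$. Given noisy bits $\nu_1,\dots,\nu_r$ and $\delta>0$, let $m=\lceil\delta n\rceil$. We consider two distributions of matrices $H_1,\dots,H_r$ with $\lceil n/\delta\rceil$ rows and $m$ columns.
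\begin{itemize}
\item \emph{Null:} all entries are independent standard Gaussians.
\item \emph{Planted:} draw a uniform unit vector $y\in\R^m$. Given $y$, all rows are independent. A row of $H_j$ has law $\nu_j$ along $y$ and is an independent standard Gaussian on $y^\perp$.
\end{itemize}

\begin{assum}\label{asm:hard}
For all fixed $\nu_1,\dots,\nu_r$ and $\delta$, the acceptance probabilities of any polynomial-time algorithm under these two distributions differ by $o(1)$.
\end{assum}

This is non-Gaussian component analysis \cite{DKS} with a label $j$ attached to each sample. It corresponds to a Gaussian single-index model of generative exponent at least three. For those models, statistical query and low-degree lower bounds indicate that efficient detection needs on the order of $m^{3/2}$ samples or more \cite{Damian}. We assume hardness only for $O(m)$ samples. The noise $\tau>0$ excludes the noiseless case, in which lattice algorithms apply. Assumption~\ref{asm:hard} is used only in Theorem~\ref{thm:optimal} and in the last assertion of Corollary~\ref{cor:threshold}.

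\subsection{Known results on random matrices}

\begin{lemma}\label{lem:rmt}
\begin{enumerate}
\item Let $G$ be a $d\times d$ GOE matrix with off-diagonal variance $1/d$. Let $\Pi_1,\dots,\Pi_s$ be deterministic diagonal projections that sum to $I$ and whose normalized traces have positive limits as $d\to\infty$. For every fixed self-adjoint polynomial $M$ in these matrices, the spectral distribution of $M$ converges in probability to a compactly supported law, and $\lambda_{\max}(M)$ converges in probability to the right endpoint of its support.
\item If $G\in\R^{d\times m}$ is standard Gaussian, $d\ge m\to\infty$, and $M$ is deterministic, then w.h.p.\ $\|G\T MG-(\tr M)I\|=O(\|M\|\sqrt{dm})$.
\item If $H\in\R^{d\times m}$ has independent centered isotropic rows with bounded sub-Gaussian norm and $d\ge m\to\infty$, then w.h.p.\ $\|H\T H/d-I\|=O(\sqrt{m/d})$.
\end{enumerate}
\end{lemma}

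Part (i) is a case of the strong asymptotic freeness of GOE and deterministic matrices \cite[Section~4.2]{FSW}. Part (ii) is the Hanson--Wright inequality \cite[Theorem~6.2.1]{Vershynin} applied on a net, and (iii) is \cite[Theorem~4.6.1]{Vershynin}.

\section{DeepSDP with branching}\label{sec:branch}

Fix an accuracy $\eta\in(0,1)$ and put $T=\lceil4B^2\eta^{-3}\rceil$.

\subsection{Partitions of the neurons}

We construct successively finer partitions $\PC_0,\dots,\PC_{T+1}$ of $\{1,\dots,N\}$, in which each cell lies in one layer. Let $P_t$ be the orthogonal projection onto the vectors that are constant on the cells of $\PC_t$, and let $P_{-1}=0$.

To \emph{split by a vector} means to subdivide each cell according to which of finitely many fixed intervals, partitioning $\R$, contains the entries of that vector. We obtain $\PC_0$ by splitting the layers by $b$ and $c$. Given $\PC_t$, choose a basis $v_1,\dots,v_d$ of $\range(P_t-P_{t-1})$ as a function of the partitions. We take it orthonormal for $\ip\cdot\cdot$, with each $v_j$ supported on one layer. We obtain $\PC_{t+1}$ by splitting by all the vectors
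\begin{equation}\label{eq:split}
(I-P_t)Wv_j,\qquad(I-P_t)W\T v_j\qquad(j=1,\dots,d).
\end{equation}
The intervals may depend on $\eta$ and $t$, but not on $n$. Thus the number of cells is bounded independently of $n$.

Let $\FC_t$ be the $\sigma$-field generated by $b$, $c$, $P_0,\dots,P_t$, $WP_t$ and $P_tW$. The partition $\PC_{t+1}$ is $\FC_t$-measurable.

\begin{lemma}\label{lem:partition}
The intervals can be chosen so that the following hold for $0\le t\le T$.
\begin{enumerate}
\item W.h.p.\ the cells $S$ of $\PC_t$ are indexed by a fixed finite set, and each $|S|/n$ converges in probability to a positive constant.
\item W.h.p.\ each of $|(I-P_0)b|$, $|(I-P_0)c|$, $\|(I-P_{t+1})WP_t\|$ and $\|P_tW(I-P_{t+1})\|$ is at most $\eta$.
\item Given $\FC_t$, the matrix $(I-P_t)W(I-P_t)$ has the law of $(I-P_t)G(I-P_t)$, where $G$ is an independent copy of $W$.
\end{enumerate}
\end{lemma}

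\begin{proof}
Assertion (iii) holds for $t=-1$. Given $\FC_{t-1}$, the projection $P_t$ is known and respects the layers. Passing to $\FC_t$ reveals only blocks of the remaining Gaussian matrix that are orthogonal to, and hence independent of, $(I-P_t)W(I-P_t)$. This proves (iii) by induction.

For $\PC_0$, choose intervals of positive probability for which the mean conditional variance of each entry law is sufficiently small. The law of large numbers gives (i) for $t=0$ and the bounds on $b$ and $c$.

Suppose (i) holds for $t$, and condition on $\FC_{t-1}$. Some vectors in \eqref{eq:split} vanish identically because there is no next or previous layer. By (iii), the others are jointly distributed as $(I-P_t)g_1,(I-P_t)g_2,\dots$. Here the $g_j$ are independent, and each has i.i.d.\ centered Gaussian entries on one layer, with variance tending to a positive constant. Since the cells have linear size, $\|P_tg_j\|_\infty\to0$ in probability. The law of large numbers now gives (i) for $t+1$.

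Moreover, $d$ is bounded before the intervals of this step are chosen. With sufficiently fine intervals, each vector in \eqref{eq:split} is as close to $\range P_{t+1}$ as we wish. Hence w.h.p.
\[
\|(I-P_{t+1})W(P_t-P_{t-1})\|\le\eta/(T+1),
\]
and likewise for $W\T$. Finally,
$(I-P_{t+1})WP_t=\sum_{s\le t}(I-P_{t+1})(I-P_{s+1})W(P_s-P_{s-1})$, which gives (ii).
\end{proof}

\subsection{Formulation of the branched DeepSDP}

Let $\mathcal U$ be an $\eta/2$-net of $\{v\in\range P_T\mid|v|\le B\}$, of size bounded independently of $n$. The \emph{branch} at $v\in\mathcal U$ is problem \eqref{eq:sdp} with the one additional constraint
\begin{equation}\label{eq:branch}
\E|P_TX-v|^2\le\eta^2.
\end{equation}
On $\EC$, let $\sdp_\eta$ be the largest value of a feasible branch. Outside $\EC$, let $\sdp_\eta=\sdp$. On $\EC$ every trajectory belongs to some branch, so for all NNs
\[
\opt\le\sdp_\eta\le\sdp .
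\]
Thus $\sdp_\eta$ is a verifier that solves a constant number of SDPs of the size of DeepSDP.

\subsection{Necessity of branching}

\begin{prop}\label{prop:needed}
For every $K>0$ there are a single-layer Gaussian model with a ball as input set, a verifier $\mathsf V$ and a constant $a>0$ such that w.h.p.\ $\mathsf V\le a$ and $\sdp\ge Ka$.
\end{prop}

\begin{proof}
Let $n_1=n$, $n_0=\lceil\alpha n\rceil$, $\hat x=\mathbf 1$ and $b^0=\beta\mathbf 1$, and let the $c_i$ be uniform signs. The pre-activations at $\hat x$ are independent copies of $z\sim N(\beta,2)$. Let $p$ be the density of $z$ at $0$, and put $a_\rho=p\rho^2\log(1/\rho)$.

Take $X^0=(1\pm\rho)\hat x$ with a fair sign. Use \eqref{eq:scarf} where $c_i=1$ and the constant choice elsewhere. Since $f(\hat x)\to0$, formula \eqref{eq:gain} shows that the objective value converges to
\[
\tfrac14\,\E\Bigl[\sqrt{z^2+\rho^2(z-\beta)^2}-|z|\Bigr]=\bigl(\beta^2/4+o(1)\bigr)a_\rho\qquad(\rho\to0).
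\]
The logarithm comes from the range $\rho\ll|z|\ll1$, where the integrand is asymptotic to $\rho^2\beta^2/(2|z|)$.

To define $\mathsf V$, write an input as $(1+t)\hat x+\xi$, with $|t|\le\rho$, $\xi\perp\hat x$ and $\|\xi\|_2\le\rho\sqrt{n_0}$. For real $z$ and $\zeta$,
\[
|\phi(z+\zeta)-\phi(z)-1_{z>0}\,\zeta|\le\max\{|\zeta|-|z|,0\}\le\rho\,1_{|z|\le\rho}+\frac{\zeta^2}{4\max\{|z|,\rho\}} .
\]
Apply this to the entries of $z(t)=(1+t)W^0\hat x+b^0$ and $\zeta=W^0\xi$. For fixed $t$ it bounds $f$ by a constant plus a linear form and a quadratic form in $\xi$. The verifier maximizes the two forms separately over the ball. It then takes the maximum over a grid of $t$ with spacing $\rho^2$, and adds $\rho^2|W^0\hat x|$ for the grid error. On NNs with other $\hat x$, $b^0$ or $c$ it returns $\sdp$.

The constant and the grid error are $O(\rho^2)$ w.h.p. The restriction of $W^0$ to $\hat x^\perp$ is independent of $z(t)$ and $c$, so the linear form contributes $O(\rho\sqrt\alpha)$. By Lemma~\ref{lem:rmt}(ii), the quadratic form contributes at most
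\[
2\rho^2\,\E\frac1{4\max\{|z_1(t)|,\rho\}}+O(\rho\sqrt\alpha)=(1+o(1))a_\rho+O(\rho\sqrt\alpha)\qquad(\rho\to0).
\]
Choose $\beta$ large, then $\rho$ small, then $\alpha$ small, and put $a=2a_\rho$.
\end{proof}

\section{Optimality of the branched DeepSDP}\label{sec:optimal}

We modify a Gaussian NN so that a solution of the branched SDP gives rise to a true trajectory of nearly the same value. For a given $t$, write
\[
P=P_t,\qquad\tilde W=(I-P)W(I-P),\qquad\tilde A=(I-P)A(I-P).
\]
For random vectors $Y,Y'$ in $\R^N$ and a cell $S\in\PC_t$, define
\[
\Gamma_S(Y,Y')=\frac1n\sum_{i\in S}\E\begin{bmatrix}Y_i^2&Y_iY_i'\\Y_iY_i'&(Y_i')^2\end{bmatrix}.
\]

\subsection{Decomposition of a feasible solution}

\begin{lemma}\label{lem:decomp}
Suppose that $\EC$ and the bounds of Lemma~\ref{lem:partition}(ii) hold, and let $X$ be feasible for a branch. For all but at most $\eta T$ values $t\in\{0,\dots,T-1\}$, the vectors $u=P\,\E X$, $w=P\,\E Q$ and $\Xi=(I-P)X$ satisfy
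\begin{gather*}
\ip cu\ge\E\ip cX-C\eta,\qquad|Au-b-w|\le C\eta,\\
\sum_{S\in\PC_t}\bigl\|\Gamma_S(X-u,Q-w)-\Gamma_S(\Xi,\tilde A\Xi)\bigr\|\le C\eta .
\end{gather*}
\end{lemma}

\begin{proof}
The first inequality follows from $|(I-P)c|\le\eta$. The projections $P_{t+1}-P_t$ are mutually orthogonal, so
\[
\sum_{t<T}\Bigl(\rms{(P_{t+2}-P_t)X}^2+\rms{(P_{t+2}-P_t)Q}^2\Bigr)\le4B^2 .
\]
At most $\eta T$ summands exceed $\eta^2$. Fix any other $t$, and write $\approx$ for equality up to $C\eta$ in $\rms\cdot$. The operator bounds of Lemma~\ref{lem:partition}(ii) also hold for $A$, since the partitions are nested.

By \eqref{eq:branch} we have $PX\approx u$. Hence $X-u\approx\Xi$ and
\begin{equation}\label{eq:Q}
Q\approx(Au-b)+A\Xi .
\end{equation}
Next, $P_{t+2}\Xi\approx0$ and $\|P_{t+1}A(I-P_{t+2})\|\le\eta$, so $P_{t+1}A\Xi\approx0$. In particular $A\Xi\approx\tilde A\Xi$. Also $(I-P_{t+1})(Au-b)\approx0$. Applying $P_{t+1}$ to \eqref{eq:Q} therefore gives
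\[
PQ\approx P_{t+1}Q\approx Au-b .
\]
Taking expectations yields $w\approx Au-b$, and then \eqref{eq:Q} gives $Q-w\approx\tilde A\Xi$. The last inequality of the lemma follows by Cauchy--Schwarz.
\end{proof}

\subsection{Solutions of high rank}

The vector $\Xi$ may be concentrated on a few directions. The next lemma replaces it by a vector whose covariance has bounded eigenvalues, without changing the cell statistics by much.

\begin{lemma}\label{lem:spread}
There is a constant $K=K(\eta)$ such that the following holds w.h.p.\ for every $t<T$. For each random vector $\Xi$ in $\range(I-P)$ with $\rms\Xi\le B$, there is a centered Gaussian vector $\Xi'$ with covariance $\preceq K(I-P)$ such that
\[
\sum_{S\in\PC_t}\bigl\|\Gamma_S(\Xi,\tilde A\Xi)-\Gamma_S(\Xi',\tilde A\Xi')\bigr\|\le\eta .
\]
\end{lemma}

\begin{proof}
The tuple $(\Gamma_S(\Xi,\tilde A\Xi))_S$ is linear in $\Sigma=\E\,\Xi\Xi\T$. By scaling, it suffices to treat $\tr\Sigma=n$ with error $\eta'=\eta/B^2$. Let $\mathcal C$ be the set of tuples arising from such $\Sigma\succeq0$ on $\range(I-P)$. Let $\mathcal C_\kappa$ be the subset arising from $\Sigma\preceq\kappa^{-1}I$. Both sets are compact and convex. By separation, it suffices to find $\kappa>0$ for which their support functions differ by at most $\eta'$ on the dual unit ball.

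For a tuple $\Lambda=(\Lambda_S)$ of symmetric $2\times2$ matrices, we have $\sum_S\tr(\Lambda_S\Gamma_S)=\tr(M_\Lambda\Sigma)/n$, where
\[
M_\Lambda=\sum_S\Bigl(\Lambda_{S,11}\Pi_S+\Lambda_{S,12}(\Pi_S\tilde A+\tilde A\T\Pi_S)+\Lambda_{S,22}\tilde A\T\Pi_S\tilde A\Bigr)
\]
acts on $\range(I-P)$. Here $\Pi_S$ is the coordinate projection onto $S$, which commutes with $P$. The support function of $\mathcal C$ is the largest eigenvalue $\lambda_1(M_\Lambda)$. Taking $\Sigma$ proportional to the projection onto the top $\lceil\kappa n\rceil$ eigenvectors shows that the support function of $\mathcal C_\kappa$ is at least $\lambda_{\lceil\kappa n\rceil}(M_\Lambda)$.

Condition on $\FC_t$, and choose an orthonormal basis of $\range(I-P)$ in which each vector is supported on one cell. In this basis the $\Pi_S$ are diagonal projections, and their normalized traces have positive limits by Lemma~\ref{lem:partition}(i). By Lemma~\ref{lem:partition}(iii), the nonzero layer blocks of $\tilde W$ have independent Gaussian entries. Up to convergent scalar factors, they are distinct off-diagonal blocks of one GOE matrix. Thus Lemma~\ref{lem:rmt}(i) applies to $M_\Lambda$.

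The limiting law gives positive mass to every neighborhood of its right endpoint. Hence, for each fixed $\Lambda$, there is $\kappa>0$ such that w.h.p.\ $\lambda_{\lceil\kappa n\rceil}(M_\Lambda)\ge\lambda_1(M_\Lambda)-\eta'/2$. On $\EC$ all eigenvalues are Lipschitz in $\Lambda$, uniformly in $n$. A finite net of the dual unit ball completes the proof.
\end{proof}

\subsection{Realizing the moments of a single neuron}

\begin{lemma}\label{lem:local}
There is a finite list of noisy bits, depending only on $\eta$, with the following property. Let $(p,q)$ be a random pair with mean $\mu$ and covariance $\Sigma$, and let $a^2=\E(p^2+q^2)<\infty$. For each requirement below, there are $\nu,\nu'$ in the list and $R\in\R^{2\times2}$ with $RR\T=\Sigma$ such that
\[
(p^*,q^*)\T=\mu+R\,(s,s')\T,\qquad s\sim\nu,\ s'\sim\nu'\ \text{independent},
\]
meets that requirement.
\begin{enumerate}
\item $\E\min\{p^*,q^*\}^2\le\eta^2a^2$, provided that $\E p\ge0$, $\E q\ge0$ and $\E pq=0$.
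\item $\E\bigl(|q^*|-(\E q^2)^{1/2}\bigr)^2\le\eta^2a^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $a=0$ is trivial, so let $a=1$. Write $R=\Sigma^{1/2}O$ with $O$ orthogonal. The square root of either error is continuous in $(\mu,\Sigma)$, with a modulus that does not depend on $(\nu,\nu',O)$. The admissible pairs $(\mu,\Sigma)$ form a compact set. It therefore suffices to make the error arbitrarily small at each point of a dense subset, since a finite net in that subset then supplies the list. By continuity in $\tau$, we may work with noiseless bits.

For (i), mixing with the uniform law on $\{(1,0),(0,1)\}$ shows that the cases with $\alpha:=\E p>0$ and $\beta:=\E q>0$ are dense. Since $p$ and $q$ are orthogonal in $L^2$, Bessel's inequality gives $\alpha^2/\E p^2+\beta^2/\E q^2\le1$. Put $\theta=\alpha^2/\E p^2\in(0,1)$. Let $J$ be Bernoulli$(\theta)$, let $s'$ be an independent standardized Bernoulli$(\theta')$ variable, and set
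\[
p^*=\frac\alpha\theta J,\qquad q^*=\frac\beta{1-\theta}(1-J)+\Bigl(\E q^2-\frac{\beta^2}{1-\theta}\Bigr)^{1/2}s' .
\]
This pair has the required mean and covariance. When $s'$ takes its lower value, $|\min\{p^*,q^*\}|=O(\sqrt{\theta'})$. When it takes its upper value, which has probability $\theta'$, the minimum lies in $[0,\alpha/\theta]$. The error thus tends to $0$ with $\theta'$.

For (ii), the cases with $\Var q>0$ are dense. Let $q^*$ take the values $\pm(\E q^2)^{1/2}$ with mean $\E q$. It is an affine function of a standardized Bernoulli variable $s$, and the error is zero. Choose $p^*$ affine in $s$ and $s'$ so as to match the remaining moments.
\end{proof}

\subsection{Analyzing the optimality}

\begin{theorem}\label{thm:reduction}
For every $\eta\in(0,1)$ there are noisy bits $\nu_1,\dots,\nu_r$, a number $\delta>0$, and a randomized polynomial-time algorithm with the following properties. On input $H_1,\dots,H_r$, it draws an independent Gaussian NN $\NC$ and outputs an NN $\NC'$ such that
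\begin{enumerate}
\item under the null distribution, $\NC'$ has exactly the law of a Gaussian NN;
\item under the planted distribution, $\opt(\NC')\ge\sdp_\eta(\NC)-C\sqrt\eta$ with probability at least $1-\eta-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the list of Lemma~\ref{lem:local}. The number $\delta$ is chosen last, sufficiently small in terms of $\eta$.

\emph{Step 1: local laws.} Draw $\NC$ and an independent uniform $t\in\{0,\dots,T-1\}$. Compute an optimal solution $X$ of the best branch, and let $u,w,\Xi$ be as in Lemma~\ref{lem:decomp}. For $S\in\PC_t$ and a uniform index $i\in S$, the pair $(X_i,Q_i)$ has mean $(u_S,w_S)$, the values of $u$ and $w$ on $S$. Its covariance is
\[
\Sigma_S=(n/|S|)\,\Gamma_S(X-u,Q-w).
\]
Apply Lemma~\ref{lem:local} to this pair, with (i) for hidden cells and (ii) for input cells. This is a lookup in a finite table, and it gives $\nu_S$, $\nu_S'$ and $R_S$.

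\emph{Step 2: a subspace of solutions.} Find $\Xi'$ minimizing the error in Lemma~\ref{lem:spread}; this is an SDP in its covariance. Let $Y\in\R^{N\times m}$ have independent copies of $\Xi'$ as columns. Let $F_S\in\R^{S\times2m}$ consist of the rows of $[\,Y\ \ \tilde AY\,]$ indexed by $S$. Its columns are orthogonal to $\mathbf 1_S$. Take a polar decomposition $F_S=U_S^\circ(F_S\T F_S)^{1/2}$ in which the columns of $U_S^\circ$ are orthonormal and orthogonal to $\mathbf 1_S$. Since $R_SR_S\T=\Sigma_S$, a rotation of these columns gives a frame $U_S$ with
\[
U_S(R_S\T\otimes I_m)=U_S^\circ(\Sigma_S^{1/2}\otimes I_m).
\]

\emph{Step 3: rotation.} Form $H_S\in\R^{S\times2m}$ by placing $|S|$ unused input rows with label $\nu_S$ beside $|S|$ unused rows with label $\nu'_S$. There are enough rows when $\delta$ is small. Center the columns of $H_S$, and let $\hat U_S$ be the polar factor of the result. Choose $O_S$ uniformly among the orthogonal matrices satisfying
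\[
O_S\mathbf 1_S=\mathbf 1_S,\qquad O_SU_S=\hat U_S .
\]
If $\EC$ fails or some cell has at most $2m$ elements, choose each $O_S$ uniformly subject only to $O_S\mathbf 1_S=\mathbf 1_S$. With $O=\bigoplus_SO_S$, output
\[
\NC'=(W',b,c),\qquad W'=W-\tilde W+O\tilde WO\T .
\]

\emph{The null case.} Condition on $\NC$, $t$ and $Y$. The $\hat U_S$ are independent uniform frames in the spaces $\mathbf 1_S^\perp$. Hence, in all cases, the $O_S$ are independent and Haar distributed on the stabilizers of the $\mathbf 1_S$. This law depends only on $\PC_t$, so $O$ is independent of $\tilde W$ given $t$ and $\FC_t$. The matrix $O$ preserves the layers and commutes with $P$. By Lemma~\ref{lem:partition}(iii), $O\tilde WO\T$ has the same conditional law as $\tilde W$. Since $W-\tilde W$ is $\FC_t$-measurable, (i) follows.

\emph{The planted case.} The conclusions of Lemmas~\ref{lem:decomp} and~\ref{lem:spread} hold with probability at least $1-\eta-o(1)$. We work on this event, and the further estimates hold w.h.p. Lemma~\ref{lem:rmt}(ii), applied to the four blocks of $F_S\T F_S$, gives
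\[
\|F_S\T F_S/n-\Gamma_S(\Xi',\tilde A\Xi')\otimes I_m\|=O_\eta(\sqrt\delta).
\]
For small $\delta$ it follows that $\sum_S\|F_S\T F_S-|S|\,\Sigma_S\otimes I_m\|\le C\eta n$. For positive semidefinite matrices we have $\|M^{1/2}-M'^{1/2}\|^2\le\|M-M'\|$, so
\begin{equation}\label{eq:frame}
\sum_S\bigl\|O_SF_S-\sqrt{|S|}\,\hat U_S(R_S\T\otimes I_m)\bigr\|^2\le C\eta n .
\end{equation}
Given $y$, the rows of $H_S$ are independent, centered, isotropic and sub-Gaussian. Their average has squared Euclidean norm $O(m/|S|)$. By Lemma~\ref{lem:rmt}(iii),
\[
\|\sqrt{|S|}\,\hat U_S-H_S\|=O_\eta(\sqrt{\delta n}).
\]
Thus, for small $\delta$, \eqref{eq:frame} remains true with $H_S$ in place of $\sqrt{|S|}\,\hat U_S$.

Multiply the matrices in \eqref{eq:frame} on the right by $I_2\otimes y$. The rows of $H_S(I_2\otimes y)$ are independent pairs $(s_i,s_i')$ with law $\nu_S\otimes\nu'_S$. Define $x^*,q^*\in\R^N$ by
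\[
(x_i^*,q_i^*)\T=(u_S,w_S)\T+R_S(s_i,s_i')\T\qquad(i\in S).
\]
We obtain
\begin{equation}\label{eq:close}
|OYy-(x^*-u)|+|O\tilde AYy-(q^*-w)|\le C\sqrt\eta .
\end{equation}
Now let $x=u+OYy$ and $q=(I-W')x-b$. The definition of $W'$ gives
\[
q=(Au-b)+O\tilde AYy+PA\,OYy .
\]
Given $\NC$ and $t$, the entries of $x^*-u$ are independent and centered, with variances bounded independently of $n$. The matrix $PA$ has bounded rank and norm. Hence $|PA(x^*-u)|\to0$ and $\ip c{x^*-u}\to0$ in probability. Together with \eqref{eq:close} and Lemma~\ref{lem:decomp}, this yields
\[
|x-x^*|+|q-q^*|\le C\sqrt\eta,\qquad\ip cx\ge\sdp_\eta(\NC)-C\sqrt\eta .
\]

By Lemma~\ref{lem:local} and the law of large numbers, the vector $(\min\{x_i^*,q_i^*\})_{i\ \mathrm{hidden}}$ has norm at most $C\eta$. Likewise, the input part of $q^*$ is within $C\eta$ of a vector whose entries on each input cell $S$ have modulus $(|S|^{-1}\sum_{i\in S}\E Q_i^2)^{1/2}$. By the input constraints of \eqref{eq:sdp}, that vector lies in $\XC-\hat x$, both for the ball and for the box. Since $\|W'\|\le3B_0$, Lemma~\ref{lem:basic}(iii) applied to $\NC'$ and $x$ proves (ii).
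\end{proof}

\begin{theorem}\label{thm:optimal}
Suppose that Assumptions~\ref{asm:model} and~\ref{asm:hard} hold, and let $\XC$ be either set in \eqref{eq:input}. For every $\varepsilon>0$ there is $\eta>0$ such that every verifier $\mathsf V$ satisfies
\[
\limsup_{n\to\infty}\ \Pr\bigl[\mathsf V(\NC)<\sdp_\eta(\NC)-\varepsilon\bigr]\le\varepsilon .
\]
\end{theorem}

\begin{proof}
The algorithm $\mathsf V'=\min\{\mathsf V,\sdp_\eta\}$ is a verifier. On $\EC$, both $\opt$ and $\sdp$ lie in $[-B_1,B_1]$, where $B_1=B_0B$. Let $\psi$ be truncation to this interval. Consider the test that runs the algorithm of Theorem~\ref{thm:reduction} and accepts with probability $(\psi(\mathsf V'(\NC'))+B_1)/(2B_1)$.

In this proof, expectations include the choice of the NN. Under the null distribution, $\psi(\mathsf V'(\NC'))$ has mean $\E\psi(\mathsf V'(\NC))$. Under the planted distribution, its mean is at least $\E\psi(\sdp_\eta(\NC))-C\sqrt\eta-o(1)$, because $\mathsf V'(\NC')\ge\opt(\NC')$. Assumption~\ref{asm:hard} therefore gives
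\[
\E\bigl[\psi(\sdp_\eta(\NC))-\psi(\mathsf V'(\NC))\bigr]\le C\sqrt\eta+o(1).
\]
The integrand is nonnegative, and on $\EC$ it equals $\max\{\sdp_\eta-\mathsf V,0\}$. Choose $\eta$ with $C\sqrt\eta\le\varepsilon^2$ and apply Markov's inequality.
\end{proof}

\section{Tightness of DeepSDP for multi-layer networks}\label{sec:tight}

We now evaluate the bounds for the standard bias-free initialization. In this section $C$ denotes absolute constants, and we assume the following.

\begin{assum}\label{asm:he}
We have $L\ge2$, $n_0=\dots=n_L=n$ and $b^0=\dots=b^{L-1}=0$. The entries of $\hat x$ have second moment $1$, and those of $c$ are standard Gaussian.
\end{assum}

\subsection{Linearization at the center}

Let $\hat x^k$ and $\hat z^k=W^{k-1}\hat x^{k-1}$ be the activations and pre-activations at $\hat x$. Let $D^k$ be the diagonal matrix with entries $1_{\hat z_i^k>0}$. Define
\[
g^L=c,\qquad g^k=(W^k)\T D^{k+1}g^{k+1},\qquad J_{kj}=W^{k-1}D^{k-1}W^{k-2}\cdots D^{j+1}W^j\quad(j<k).
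\]

\begin{lemma}\label{lem:gradient}
\begin{enumerate}
\item Up to the signs of its entries, each $g^k$ is a standard Gaussian vector multiplied by a scalar that tends to $1$ in probability. For $k\ge1$ the same holds for $\hat z^k/\sqrt2$, with a Gaussian vector independent of the first. Also $f(\hat x)\to0$ in probability.
\item Fix $s\in(0,1)$ and let $K_L=e^{C\sqrt L}$. W.h.p.\ every $J_{kj}$ has norm at most $K_L$, and each of its submatrices with at most $sn$ rows and $sn$ columns has norm at most $K_Ls^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the sign symmetry of Hanin and Nica~\cite{HN}. Write $W^k=E^{k+1}G^kE^k$, where $E^0=I$, the other $E^k$ are uniform diagonal sign matrices, the $G^k$ have the law of $W^k$, and all are independent. Given $\hat x$, all the $G^j$, and $E^1,\dots,E^{k-1}$, the diagonal of $D^k$ consists of independent fair bits unless $\hat x^{k-1}=0$. On that event, whose probability tends to zero, we replace it by fresh fair bits.

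It follows that $D^{k+1},\dots,D^L$ are independent of $\hat x$, all the $G^j$, and $E^1,\dots,E^k$. The inner sign matrices cancel in the products, so
\[
E^kg^k=(G^k)\T D^{k+1}\cdots(G^{L-1})\T D^LE^Lc
\]
is independent of $\hat z^k$. For $k<L$ its entries are conditionally i.i.d.\ $N(0,2|D^{k+1}g^{k+1}|^2)$. Those of $\hat z^k$ are conditionally i.i.d.\ $N(0,2|\hat x^{k-1}|^2)$. By induction and the law of large numbers, these variances tend to $1$ and $2$, respectively. Finally, $f(\hat x)$ is conditionally $N(0,|\hat x^L|^2/n)$. This proves (i).

Up to signs, $J_{kj}=G^{k-1}J'$ with $J'=D^{k-1}G^{k-2}\cdots D^{j+1}G^j$. For a fixed unit vector $v$, the number $\|J'v\|_2^2$ is a product of at most $L$ independent copies of $\chi=\frac2n\sum_id_i\gamma_i^2$, with fair bits $d_i$ and standard Gaussians $\gamma_i$. For $0\le\lambda\le n/8$,
\[
\E\chi^\lambda\le\E e^{\lambda(\chi-1)}\le e^{C\lambda^2/n}.
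\]
Taking $\lambda=n/(8\sqrt L)$ gives $\Pr[\|J'v\|_2>e^{C\sqrt L}]\le e^{-2n}$. A $1/2$-net of size $5^n$ then gives $\|J'\|\le2e^{C\sqrt L}$ w.h.p. Also $\|G^{k-1}\|\le3$ w.h.p.

Given $J'$, a fixed submatrix as in (ii) has norm at most $\|J'\|$ times that of a Gaussian matrix with variance $2/n$ and at most $sn$ rows and columns. By a union bound over at most $(e/s)^{2sn}$ submatrices, w.h.p.\ all these Gaussian norms are at most $C\sqrt{s\log(e/s)}\le Cs^{1/4}$.
\end{proof}

For a feasible $X$, put $Y^k=X^k-\hat x^k$, and for $k\ge1$ put
\[
\zeta^k=W^{k-1}Y^{k-1},\qquad a^k=\E(Y^k-D^k\zeta^k).
\]
Dropping the layer index, we have $a_i=\E Q_i$ if $\hat z_i>0$, and $a_i=\E X_i$ otherwise. The constraints of \eqref{eq:sdp} give
\begin{equation}\label{eq:sector}
a_i\ge0,\qquad\E\,Y_i(\zeta_i-Y_i)=|\hat z_i|\,a_i\ge0 .
\end{equation}

\begin{lemma}\label{lem:linear}
Fix $R_1,\dots,R_L>0$. W.h.p.\ every feasible $X$ with $\rms{\zeta^k}\le R_k$ for all $k$ satisfies
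\[
\bigl|\E\ip c{X^L}-\ip{g^0}{\E Y^0}\bigr|\le C\sum_{k=1}^L\min\{R_k^{4/3},R_k\}.
\]
\end{lemma}

\begin{proof}
Since $\ip{g^k}{\E Y^k}=\ip{g^{k-1}}{\E Y^{k-1}}+\ip{g^k}{a^k}$, the difference to be bounded is $f(\hat x)+\sum_k\ip{g^k}{a^k}$. Fix $k$ and let $\sigma_i^2=\E\zeta_i^2$. By \eqref{eq:sector}, $\E Y_i^2+\E(\zeta_i-Y_i)^2\le\sigma_i^2$, so $a_i\le\sigma_i$. This gives $|\ip{g^k}{a^k}|\le2R_k$.

Equation \eqref{eq:sector} also gives $|\hat z_i|a_i\le\sigma_i^2/4$. Use this bound where $|\hat z_i|>h|g_i|$, and $a_i\le\sigma_i$ elsewhere. By Cauchy--Schwarz and Lemma~\ref{lem:gradient}(i),
\[
|\ip{g^k}{a^k}|\le\frac{R_k^2}{4h}+R_k\Bigl(\frac1n\sum_ig_i^2\,1_{|\hat z_i|\le h|g_i|}\Bigr)^{1/2}\le\frac{R_k^2}{4h}+CR_k\sqrt h .
\]
Take $h=R_k^{2/3}$.
\end{proof}

\subsection{Growth of feasible solutions with depth}

The next two lemmas show that the perturbation in a feasible solution can double at each layer, and cannot grow faster. Put
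\[
\Delta=\min\{(2^L\rho)^{4/3},\,2^L\rho\}.
\]

\begin{lemma}\label{lem:upper}
W.h.p.\ every feasible $X$ satisfies $\rms{\zeta^k}\le3\cdot2^k\rho$ for $k=1,\dots,L$.
\end{lemma}

\begin{proof}
Fix $1\le K\le L$. We claim that w.h.p., uniformly in $y^0,\dots,y^K\in\R^n$,
\begin{equation}\label{eq:chain}
\sum_{k=1}^K\ip{y^k}{W^{k-1}y^{k-1}}\le(2+o(1))\sum_{k=0}^K|y^k|^2-\frac{|y^0|^2+|y^K|^2}2 .
\end{equation}
Let $r_k=\|y^k\|_2$ and $r_{-1}=r_{K+1}=0$, and normalize $\sum_kr_k^2=1$. With independent standard Gaussian scalars $\gamma_k$ and vectors $h_k,h_k'$, consider the processes
\begin{align*}
\Phi_1(y)&=\sum_{k=1}^K\Bigl((y^k)\T W^{k-1}y^{k-1}+\sqrt{2/n}\,\gamma_kr_kr_{k-1}\Bigr),\\
\Phi_2(y)&=\sqrt{2/n}\,\sum_{k=1}^K\Bigl(r_{k-1}h_k\T y^k+r_k(h_{k-1}')\T y^{k-1}\Bigr).
\end{align*}
They have equal variances. At two points $y$ and $\bar y$, the covariance of $\Phi_1$ exceeds that of $\Phi_2$ by
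\[
\frac2n\sum_k\bigl(r_k\bar r_k-(y^k)\T\bar y^k\bigr)\bigl(r_{k-1}\bar r_{k-1}-(y^{k-1})\T\bar y^{k-1}\bigr)\ge0 .
\]
Let $\Psi(y)=2-(r_0^2+r_K^2)/2$. The Sudakov--Fernique inequality for processes with equal means \cite[Theorem~2.2.3]{AT} gives $\E\max(\Phi_1-\Psi)\le\E\max(\Phi_2-\Psi)$.

The vectors $h_k/\sqrt n$ and $h_k'/\sqrt n$ are asymptotically orthonormal. Hence, up to a uniform error with vanishing mean,
\[
\Phi_2(y)\le\sqrt2\sum_{k=0}^Kr_k\sqrt{r_{k-1}^2+r_{k+1}^2}\le\sum_{k=0}^K\Bigl(r_k^2+\frac{r_{k-1}^2+r_{k+1}^2}2\Bigr)=\Psi(y).
\]
The terms with $\gamma_k$ are negligible, and $\max(\Phi_1-\Psi)$ is $O(n^{-1/2})$-Lipschitz in the underlying standard Gaussians. Concentration proves \eqref{eq:chain}.

Apply \eqref{eq:chain} to $y^k=2^{-k}Y^k$ and take expectations. By \eqref{eq:sector}, the left side is at least $2\sum_{k=1}^K\rms{y^k}^2$. Also $\rms{Y^k}\le\rms{\zeta^k}\le3^k\rho$, so the $o(1)$ term is uniform in $X$. Therefore
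\[
\rms{y^K}^2\le3\rms{y^0}^2+o(1)\le4\rho^2 .
\]
The lemma follows from $\rms{\zeta^k}\le3\rms{Y^{k-1}}$.
\end{proof}

\begin{lemma}\label{lem:lower}
For every fixed $\eta$, w.h.p.\ $\sdp_\eta\ge\Delta/C$.
\end{lemma}

\begin{proof}
\emph{Amplification.} Close the chain of layers into a cycle, by adding to $W$ an independent $N(0,2/n)$ block from layer $L$ to layer $0$. Call the result $W_\circ$, and let $H=W_\circ+W_\circ\T$. Every row of $H$ has total variance $4$, so the spectral moments of $H$ converge to those of the semicircle law $\omega$ on $[-4,4]$. Let
\[
\Sigma=(H+5I)^{2j}\Big/\int(\lambda+5)^{2j}\,d\omega .
\]
The diagonal entries of $\Sigma$ are identically distributed, by cyclic shifts of the layers and permutations within them. So are those of $W_\circ\Sigma$. Each is a polynomial of bounded degree in Gaussians, and has variance $O(1/n)$ by the Poincar\'e inequality. Hypercontractivity makes its fourth central moment $O(n^{-2})$, so these entries concentrate uniformly. Since $\tr(W_\circ\Sigma)=\frac12\tr(H\Sigma)$, we have, uniformly in $i$,
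\[
\Sigma_{ii}\to1,\qquad(W_\circ\Sigma)_{ii}\to\frac{\int\lambda(\lambda+5)^{2j}\,d\omega}{2\int(\lambda+5)^{2j}\,d\omega}.
\]
The last quotient tends to $2$ as $j\to\infty$. Fix $j$ for which it exceeds $\mu=2-1/L$.

Let $\Upsilon\sim N(0,\Sigma)$, and set $Y^k=\frac\rho2\mu^k\Upsilon^k$ for $0\le k\le L-2$. W.h.p.\ we have $\E(Y_i^0)^2\le\rho^2$ for all $i$, and $\E(Y_i^k)^2\le\E Y_i^k\zeta_i^k$ for $1\le k\le L-2$. Cauchy--Schwarz against $\Upsilon_i^{L-1}$ also gives, for all $i$,
\[
\bigl(\E(\zeta_i^{L-1})^2\bigr)^{1/2}\ge\tfrac\rho2\mu^{L-1}\ge R:=2^L\rho/8 .
\]

\emph{Concentration near the kinks.} Put $h=\min\{R^{2/3},1\}$ and $S=\{i\mid c_i\ge1,\ |\hat z_i^L|\le h\}$. Then $|S|/n\to p$ with $h/C\le p\le h$. Let $W_S$ consist of the rows of $W^{L-1}$ indexed by $S$.

The set $S$ depends on $W^{L-1}$ only through $W^{L-1}\hat x^{L-1}$. Resampling that component makes the matrix independent of $S$. It changes each column by $o(1)$ in Euclidean norm, because $\|\hat x^{L-1}\|_\infty=o(\sqrt n)$. Hence all squared column norms of $W_S$ tend to $2p$, uniformly. With an independent standard Gaussian vector $\gamma$, define
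\[
\Omega=\frac R{2\sqrt p}\,W_S\T\gamma,\qquad Y^{L-1}=\frac{\zeta^{L-1}+\Omega}2 .
\]
Then $\E\Omega_i^2\le R^2$, so $\E(Y_i^{L-1})^2\le\E Y_i^{L-1}\zeta_i^{L-1}$. The squared row norms of $W^{L-1}$ tend to $2$ uniformly. Keeping only the contribution of $\gamma_i$, we find
\[
\Var\zeta_i^L\ge\frac{R^2}{8h}\ge\frac{h^2}8\qquad(i\in S).
\]

Let $X^k=\hat x^k+Y^k$ for $k<L$. In the last layer use \eqref{eq:scarf} on $S$ and the constant $\hat x_i^L$ elsewhere. The $Y^k$ with $k<L$ are centered, so $X$ satisfies the hypothesis of Lemma~\ref{lem:basic}(ii). By \eqref{eq:gain}, its objective value is at least
\[
f(\hat x)+\frac hC\cdot\frac R{\sqrt h}=o(1)+\frac{\min\{R^{4/3},R\}}C .
\]
After the noise of Lemma~\ref{lem:basic}(ii) is added, the covariance of $X$ has norm bounded independently of $n$. Since $P_T$ has bounded rank, $\E|P_T(X-\E X)|^2=O(1/n)$. Thus $X$ satisfies \eqref{eq:branch} at the point of $\mathcal U$ nearest to $P_T\E X$.
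\end{proof}

\subsection{Analyzing the tightness}

Let $\kappa=1$ for the ball and $\kappa=\sqrt{2/\pi}$ for the box.

\begin{theorem}\label{thm:tight}
Suppose that Assumptions~\ref{asm:model} and~\ref{asm:he} hold. There is an absolute constant $C$ such that, for all fixed $L$, $\rho$ and $\eta$, the following hold w.h.p.
\begin{enumerate}
\item $\kappa\rho-C\Delta\le\opt\le\sdp\le\kappa\rho+C\Delta$.
\item $\sdp\ge\sdp_\eta\ge(\rho+\Delta)/C$.
\item If $\rho\le e^{-C\sqrt L}$, then $|\opt-\kappa\rho|\le e^{C\sqrt L}\rho^{4/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gradient}(i), $\max_{x\in\XC}\ip{g^0}{x-\hat x}\to\kappa\rho$. Every feasible $X$ has $\E X^0\in\XC$. Lemma~\ref{lem:upper} allows $R_k=3\cdot2^k\rho$ in Lemma~\ref{lem:linear}, and the resulting sum is at most $C\Delta$. Applying this to an optimal $X$, and to the trajectory from a maximizer of the linear function, proves (i). Part (ii) follows from $\sdp_\eta\ge\max\{\kappa\rho-C\Delta,\Delta/C\}$.

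For (iii), consider a true trajectory and put $a^0=Y^0$. Then $\zeta^k=\sum_{j<k}J_{kj}a^j$. For $k\ge1$ we have $|a_i^k|\le|\zeta_i^k|$, and $a^k$ is supported on $F_k=\{i\mid|\hat z_i^k|\le|\zeta_i^k|\}$. Let $R=2LK_L^2\rho$ and $s=2R^{2/3}$. With a sufficiently large constant in the hypothesis on $\rho$, we have $2LK_Ls^{1/4}\le1$. We show by induction on $k$ that
\[
|\zeta^k|\le R,\qquad|F_k|\le sn,\qquad|a^k|\le2K_L\rho .
\]
The first bound follows from $\|J_{kj}\|\le K_L$ and the earlier bounds on $a^j$. W.h.p.\ at most $R^{2/3}n$ indices have $|\hat z_i^k|\le R^{2/3}$. At most $R^{2/3}n$ indices have $|\zeta_i^k|>R^{2/3}$, which gives the second bound. For the third, restrict $\zeta^k$ to $F_k$ and use Lemma~\ref{lem:gradient}(ii):
\[
|a^k|\le K_L\rho+L\cdot K_Ls^{1/4}\cdot2K_L\rho\le2K_L\rho .
\]
Lemma~\ref{lem:linear} with $R_k=R$ now bounds the linearization error of every trajectory by $CLR^{4/3}$, which proves (iii).
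\end{proof}

\begin{coro}\label{cor:threshold}
Suppose that Assumptions~\ref{asm:model} and~\ref{asm:he} hold. There is an absolute constant $C$ such that, for $L\ge C$ and $0<\rho\le2^{-L}$, w.h.p.
\[
\frac{(16^L\rho)^{1/3}}C\le\frac{\sdp}{\opt}\le1+C\,(16^L\rho)^{1/3}.
\]
Under Assumption~\ref{asm:hard}, the lower bound holds w.h.p.\ for $\mathsf V/\opt$, for every verifier $\mathsf V$.
\end{coro}

\begin{proof}
In this range $\Delta/\rho=(16^L\rho)^{1/3}$, and Theorem~\ref{thm:tight}(iii) gives $\rho/2\le\opt\le2\rho$. Parts (i) and (ii) of that theorem give the two inequalities. The constant in Lemma~\ref{lem:lower} does not depend on $\eta$. Applying Theorem~\ref{thm:optimal} with arbitrarily small $\varepsilon$ therefore shows that $\mathsf V\ge\Delta/(2C)$ w.h.p.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{asm:hard}, DeepSDP with a constant number of branches is the tightest polynomial-time verifier for Gaussian NNs, up to an arbitrarily small error. After this branching, local constraints, cuts between neurons and any fixed level of the sums-of-squares hierarchy can gain only that error. Unconditionally, DeepSDP is nearly tight for standard $L$-layer NNs when $\rho\ll16^{-L}$. The NN itself remains nearly linear up to the much larger radius $e^{-C\sqrt L}$, so under the same assumption the looseness between these two radii is a computational barrier.

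Several questions remain. The number of branches in our construction grows very rapidly with $1/\eta$, and we do not know how many are needed. We also do not know whether branching helps under Assumption~\ref{asm:he}, since Proposition~\ref{prop:needed} uses biases and unequal widths. Finally, our proofs use Gaussian weights and a fixed depth, and they do not cover trained NNs or a depth that grows with the width.

\end{document}
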